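# The Exact Price of Anytime-Valid Statistical Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that knows the language model can extract from a distortion-free watermark a log e-value equal to the surprisal of the text. No detector does better on average. We determine how closely a detector that does not know the model can follow this ceiling when it may stop at any token, optimizing over all keys, generators and detectors. If the next-token distributions range over a convex set of Shannon capacity $C$, the minimax shortfall after $t$ tokens is $(1+o(1))\sqrt{8Ct\log2}$. It is half as large when a horizon is known, and we describe all achievable shortfall curves. For an arbitrary anchor model we obtain a sharp bound that needs no closeness between anchor and target. The optimal expected detection delay at unknown level $\alpha$ has order $\log^{1/2}(1/\alpha)$ in the worst case and $\log^{1/3}(1/\alpha)$ for i.i.d. next-token distributions. Finally, no watermark attains the entropy rate on all excerpts of a text.

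## 1 Introduction

A statistical watermark couples the output of a language model with a secret key, so that a holder of the key can recognize the output by testing for dependence (Aaronson, 2022; Kirchenbauer et al., 2023). Ideally the coupling leaves the law of the text unchanged, and the detector needs neither the model nor the prompt (Kuditipudi et al., 2023; Christ et al., 2024). Since text arrives as a stream, the detector should also be able to stop once it is convinced.

Huang et al. (2026) made this last requirement into an optimization problem using e-values. In their Anchored E-Watermarking, every next-token distribution lies within $\ell_1$ distance $\delta$ of a known anchor $p_0$, and each token is coupled to a seed drawn from $p_0$. They find the best per-token e-value and the leading term of its expected stopping time.

Two gaps remain. First, that solution assumes $\delta<\min_vp_0(v)$, so $\delta$ is below the reciprocal of the vocabulary size. Second, it is optimal within one token-by-token architecture, and it falls short of the entropy of the text by an amount linear in the length. At a length $t$ fixed in advance this loss is avoidable, because Gumbel-max sampling over whole texts loses only $O(\log t)$ nats. That scheme, however, offers no evidence before token $t$. This leaves the basic question open:

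> *Among all distortion-free watermarks, how much evidence can a detector obtain at every token, if it does not know the model and the generator does not know when it will stop?*

We answer it with sharp constants. Let $S_t$ be the surprisal of the first $t$ tokens and $E_t$ the detector's e-value. Call $R_t=S_t-\log E_t$ the *regret*.

**Theorem 1.1** (Informal version of Theorems 4.1–4.4)**.** *Let the next-token distributions range over a compact convex set of capacity $C$. The smallest regret that a watermark can guarantee is*

$$
(1+o(1))\sqrt{8Ct\log2}\ \text{ for all }t,\qquad\text{or}\qquad(1+o(1))\sqrt{2CT\log 2}\ \text{ for all }t\le T\text{ when }T\text{ is known}.
$$

*For the class of all language models on a vocabulary $\mathcal V$, $C=\log|\mathcal V|$. When the entropy per token is bounded below, the optimal expected delay behind a detector that knows the model has order $\log^{1/2}(1/\alpha)$. For i.i.d. next-token distributions, both exponents become $1/3$.*

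Thus one test martingale grows at the entropy rate of every language model, but the freedom to stop has a polynomial price.

The mechanism is as follows. Evidence that stays in a window of width $w$ below the surprisal reveals how the entropy of the model varies along the text. In the worst case it reveals one bit per $w/C$ tokens, and each such bit is lost as evidence. The regret should therefore be $w+C\log2\int dt/w$. We prove that this formula is exact.

The results are information-theoretic. Our generator is explicit and exactly distortion-free, but it looks ahead $O(t^{3/4})$ tokens and is not computationally efficient. The lower bounds hold for all generators.

### 1.1 Related works

**Statistical watermarking.** Huang et al. (2023) and He et al. (2026) determine optimal error probabilities at a fixed length and level. Lattimore (2026) gives nearly matching bounds for token-by-token schemes with i.i.d. next-token distributions. Li et al. (2026) attain the entropy rate for attribution with a decoder that knows the model. Lookahead appears in Giboulot and Furon (2024) and Bahri and Wieting (2024). Guo et al. (2026) use it to obtain a first-order, fixed-length capacity of Gel'fand–Pinsker type with vanishing distortion.

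**E-values and sequential detection.** The closest work is Huang et al. (2026). Su et al. (2026), Luo et al. (2026) and Ma (2026) design detectors from the pivots of given watermarks. Su et al. note that entropy bounds the expected log e-value and that the Gumbel pivot typically does not attain it. We know of no earlier determination of the regret over all prefixes.

**Borrowed ideas.** Subtracting information about an unknown state from the useful rate goes back to Gel'fand and Pinsker (1980). Our converse uses it in a form close to the excess functional information of Li and El Gamal (2018). The construction combines the zigzag nets of Kolmogorov and Tikhomirov (1959), the second moment method for tree percolation (Lyons, 1992), a likelihood encoder (Song et al., 2016) and a Metropolis step (Hastings, 1970). The balance behind the exponent $1/3$ is familiar from branching random walks (Fang and Zeitouni, 2010).

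## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy and $h$ for the binary entropy function.

### 2.1 Statistical watermarking

The vocabulary $\mathcal V$ is finite, with at least two tokens. A language model $q$ assigns a distribution $q(\cdot\mid x)$ to each finite text $x$, and hence a law to infinite texts.

**Definition 2.1** (Watermark)**.** A watermark for a class of target models consists of:

- a key $K$ with an arbitrary law $\mu$;
- a *generator*, which is a Markov kernel from $(q,K)$ to a text $X\in\mathcal V^\infty$, such that $X\sim q$ for every target $q$ when $K\sim\mu$;
- a *detector* $E(x,K)\ge0$, defined for finite texts $x$.

The condition $X\sim q$ says that the watermark is *distortion-free*. It is *model-agnostic* because $\mu$ and $E$ do not depend on $q$. Write $E_t=E(X_{1:t},K)$.

### 2.2 Sequential hypothesis testing and e-values

The null hypothesis is that the text, whatever its law, is independent of the key.

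**Definition 2.2** (Validity)**.** A watermark is *valid* if $\mathbb E_\mu E(x,K)\le1$ for every fixed $x$. It is *anytime-valid* if, along every fixed infinite text, $E_0=1$ and $\mathbb E_\mu E_\tau\le1$ for every bounded stopping time $\tau$ of $(E_t)$.

Anytime validity gives Ville's inequality under the null: $\mathbb P(\exists t:E_t\ge1/\alpha)\le\alpha$ (Ramdas and Wang, 2025). All our detectors are martingales under the null.

## 3 Problem Formulation

**Target distribution.** Let $\mathcal Q$ be a compact convex set of distributions on $\mathcal V$ with more than one element. Let $\mathcal M(\mathcal Q)$ consist of the models with $q(\cdot\mid x)\in\mathcal Q$ for all $x$. Define

$$
C=\min_p\max_{Q\in\mathcal Q}\mathrm{KL}(Q\|p)>0,\qquad\kappa=C\log2 .
$$

We use the redundancy–capacity theorem (Kemperman, 1974) in the following form. There is a finitely supported prior $\nu^*$ on $\mathcal Q$ whose mean $p^*$ satisfies $\mathrm{KL}(Q\|p^*)\le C$ on $\mathcal Q$, with equality on the support of $\nu^*$. By convexity, $p^*\in\mathcal Q$. We discard tokens with $p^*(v)=0$, which never occur.

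We also consider the *i.i.d. model*. Here $q=Q_1\otimes Q_2\otimes\cdots$, where the $Q_t$ are drawn independently from a law $\nu$, and expectations include this draw. We assume

$$
\sigma^2=\mathbb E\,\mathrm{Var}\big(\log Q_1(X_1)\mid X_1\big)>0,
$$

so that a token does not determine its own probability.

**Anchor distribution.** An anchor is a language model $p$, known to both parties, with $p(v\mid x)\ge e^{-b}$ for some finite $b$. Put

$$
S_t=-\log q(X_{1:t}),\qquad A_t=-\log p(X_{1:t}),\qquad D_t=A_t-S_t .
$$

Then $H_t=\mathbb ES_t$ is the entropy of $X_{1:t}$, and $\mathrm{KL}_t=\mathbb ED_t$ is its divergence from the anchor.

**Oracle.** If $q$ is known, the key can be a sample from $q$ that the generator outputs. The detector $\mathbf 1\{x_{1:t}=K_{1:t}\}/q(x_{1:t})$ then achieves $\log E_t=S_t$. Conversely, by Lemma C.1, the regret $R_t=S_t-\log E_t$ of any valid watermark satisfies

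$$
\mathbb Ee^{-R_t}\le1,\qquad\text{hence}\qquad\mathbb ER_t\ge0\quad\text{and}\quad\mathbb E(R_t)_-\le1. \tag{1}
$$

### 3.1 Anytime log-optimality

**Problem 3.1.** Which bounds on $R_t$ can one watermark guarantee for all targets and all $t$ simultaneously?

Such a bound applies however the detector chooses when to stop.

### 3.2 Stopping time

Let $\tau_\alpha=\inf\{t:E_t\ge1/\alpha\}$. The oracle stops at $\tau^*_\alpha=\inf\{t:S_t\ge\log(1/\alpha)\}$.

**Problem 3.2.** How small can $\mathbb E[\tau_\alpha-\tau_\alpha^*]$ be if the generator does not know $\alpha$?

## 4 Theoretical Results

### 4.1 Optimal regret

Call a continuous function $r:[0,1]\to[0,\infty)$ *$\kappa$-feasible* if some positive step function $w$, with finitely many steps, satisfies

$$
w(s)+\kappa\int_0^s\frac{du}{w(u)}\le r(s)\qquad\text{for all }s\in[0,1]. \tag{2}
$$

Up to closure, these are exactly the achievable regret curves.

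**Theorem 4.1** (Achievable regret curves)**.** *Consider targets in $\mathcal M(\mathcal Q)$.*

- ***Achievability.*** *If $r$ is $\kappa$-feasible, there are anytime-valid watermarks, one for each $T$, with*
$$\sup_q\ \mathbb E\max_{t\le T}\big(R_t-\sqrt T\,r(t/T)\big)_+=o(\sqrt T).$$
- ***Strong converse.*** *Suppose $r+\varepsilon$ is not $\kappa$-feasible for some $\varepsilon>0$. There is $c>0$ such that, for all large $T$, every valid watermark has a target with*
$$\mathbb P\big(R_t\le\sqrt T\,r(t/T)\text{ for all }t\le T\big)\le e^{-c\sqrt T}.$$

Below, $\Xi$ denotes a nonnegative random variable that does not depend on $t$ and whose mean is bounded uniformly over targets. Implied constants never depend on the target.

**Theorem 4.2** (Minimax regret)**.** *Consider targets in $\mathcal M(\mathcal Q)$.*

*(a) With the infimum over either valid or anytime-valid watermarks,*
$$\inf\ \sup_q\ \mathbb E\max_{t\le T}R_t=(1+o(1))\sqrt{2\kappa T}.$$

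*(b) One anytime-valid watermark satisfies, for every target and all $t$,*
$$R_t\le\sqrt{8\kappa t}+O\big(t^{3/8}\log(t+1)\big)+\Xi .$$

*(c) For every valid watermark and every $c<\sqrt{8\kappa}$, some target has $\limsup_tR_t/\sqrt t\ge c$ almost surely.*

The next theorem dispenses with the uncertainty set. For $s,d\ge0$ define

$$
\Phi(s,d)=(s+d)\,h\Big(\frac d{s+d}\Big),\qquad\Phi(0,0)=0,
$$

and let $D_t^*=\max_{0\le u\le t}D_u$.

**Theorem 4.3** (Arbitrary anchors and targets)**.** *Fix an anchor $p$, and allow every language model as a target.*

*(a) One anytime-valid watermark satisfies, for every target and all $t$,*
$$R_t\le\sqrt{8\,\Phi(S_t,D^*_t)}+O\big(t^{3/8}\log(t+1)\big)+\Xi,$$
$$\mathbb E\log E_t\ge H_t-\sqrt{8\,\Phi(H_t,\mathrm{KL}_t)}-O\big(t^{3/8}\log(t+1)\big).$$

*(b) For every valid watermark, every $\rho_0\in(0,1)$ and every $c<1$, some target satisfies, almost surely,*
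$$\frac{D^*_t}{S_t+D^*_t}\to\rho_0\qquad\text{and}\qquad\limsup_t\frac{R_t}{\sqrt{8\,\Phi(S_t,D^*_t)}}\ge c .$$

We have $\Phi(s,d)\le d+d\log(1+s/d)$. So the leading cost of an inaccurate anchor is roughly the square root of its total divergence from the target. Part (b) shows that the formula is sharp at every level of accuracy.

**Remark** (Relationship to Huang et al., 2026)**.** Their $\ell_1$ ball is one choice of $\mathcal Q$, and their schemes are covered by our lower bounds. Our growth rate exceeds their optimal rate (see Section 5). There is no contradiction. Their generator handles one token at a time against an adversary who sees past seeds. Ours is given a language model, which does not see the key, and may evaluate it on continuations.

**Remark** (Source of the price)**.** The converses above require validity only at fixed times, so the price does not come from protecting the Type-I error. It comes from the generator's ignorance of the stopping rule. If the generator is told a rule that selects a time $\tau\le T$ from the text, then $R_\tau=O(\log T)$ is achievable with probability $1-2/T$. This is shown after Lemma A.3.

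### 4.2 Sample efficiency

The polynomial price persists for expected log-growth at deterministic times, for expected stopping times, and without an adversary.

**Theorem 4.4** (Expected growth and stopping time)**.** *Consider either of two regimes:*

- *targets in $\mathcal M(\mathcal Q)$, with $\beta=1/2$;*
- *the i.i.d. model, with $\beta=1/3$ and with $\sup_q$ omitted below.*

*Take infima over anytime-valid watermarks. Then:*

*(a) As $T\to\infty$,*
$$\inf\ \sup_q\ \max_{t\le T}\ \mathbb ER_t=\Theta(T^\beta).$$

*(b) Assume $\min_{Q\in\mathcal Q}H(Q)>0$ in the first regime. As $L\to\infty$,*
$$\inf\ \sup_q\ \sup_{e^{-L}\le\alpha<1}\mathbb E[\tau_\alpha-\tau_\alpha^*]=\Theta(L^\beta).$$

*In each regime, one watermark attains both upper bounds for all $T$ and $L$.*

**Remark** (Relationship to strong functional representation)**.** In the i.i.d. model, let $X$ be a function of $(q,K)$. For any single $t$, the lemma of Li and El Gamal (2018) gives a key with $I(q;K\mid X_{1:t})=O(\log t)$. This quantity equals $\mathbb ER_t$ for the detector $\mathbb P(x\mid K)/\mathbb P(x)$. The lower bound in (a) is proved for all valid detectors, so every key has $I(q;K\mid X_{1:t})=\Omega(T^{1/3})$ for some $t\le T$. Their logarithmic bound therefore cannot hold for all prefixes at once.

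### 4.3 Excerpts

If the starting point is free as well, the price becomes linear. Fix a key and a generator for $\mathcal M(\mathcal Q)$. For each $s$ and $m$, let $E_{s,m}$ be a valid detector that sees only $K$ and $X_{s+1:s+m}$. Put

$$
\mathrm{reg}(m)=\sup_q\sup_s\ \mathbb E\big[S_{s+m}-S_s-\log E_{s,m}\big].
$$

**Theorem 4.5** (No efficiency on all excerpts)**.** *There is $m_0$, depending only on $\mathcal Q$, with the following property. If $\mathrm{reg}(2m)\le Cm/100$ for one $m\ge m_0$, then $\mathrm{reg}(2mN)\ge N/6$ for all $N\ge1$. In particular, $\limsup_m\mathrm{reg}(m)/m>0$ for every watermark.*

## 5 Examples

**Two tokens.** Take $p_0=(1/2,1/2)$ and the $\ell_1$ ball of radius $0.1$, one of the cases simulated by Huang et al. (2026). Their optimal rate is $\log2-h(0.05)\approx0.495$ nats per token. Every target in this ball has entropy at least $h(0.45)\approx0.688$ per token, and $C=\log2-h(0.45)\approx0.0050$. Theorem 4.2 gives $\mathbb E\log E_t\ge0.688\,t-(0.167+o(1))\sqrt t$.

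**All models.** For the full simplex, $C=\log|\mathcal V|$. On a binary vocabulary the minimax regret is asymptotically $\sqrt{8t}$ bits, or $\sqrt{2T}$ bits with a known horizon.

## 6 Discussions

Anytime-valid watermarks can attain the entropy rate of every language model. What an anchor improves is the second-order term, which we have determined exactly in the pathwise sense.

Several questions remain. We obtain only the orders in Theorem 4.4, and we have not optimized the remainder $t^{3/8}\log t$. Our generator enumerates continuations and takes exponential time. The constructions also use a fresh key for each text and do not address edits.

## A Proof of Theorems 4.1–4.3

**Notation.** We treat two settings together. Each has a *clock* $B_t$, which the detector can compute, and a *trend* $G_t$, which approximates $D_t$.

- *Setting I* (Theorems 4.1 and 4.2). The anchor $p$ is i.i.d. $p^*$, the clock is $B_t=Ct$, and $G_t=\sum_{u\le t}\mathrm{KL}(q(\cdot\mid X_{<u})\|p^*)$.
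- *Setting II* (Theorem 4.3). The anchor is given, $B_t=A_t$, and $G_t=D_t^*$.

In both settings the increments of $B$ are bounded below by a positive constant, and

$$
0\le G_t-G_{t-1}\le B_t-B_{t-1}\le b. \tag{3}
$$

Let $t_j=j^4$. *Stage $j$* consists of the times $t_{j-1}<t\le t_j$ and has length $n_j\le4j^3$. Within a stage, write $Z'_i=Z_{t_{j-1}+i}-Z_{t_{j-1}}$ for any process $Z$. Put $\phi_j=\Phi(B'_{n_j}-G'_{n_j},\,G'_{n_j})$.

The theorems follow from two propositions, proved in Section A.1.

**Proposition A.1** (Construction)**.** *For each $j$, let $w_j$ be a positive integer determined by $q$ and $X_{1:t_j}$. There is an anytime-valid watermark such that, for all $j$ and all $t$ in stage $j$,*

$$
R_t\le w_j+\sum_{i\le j}\frac{\phi_i}{w_i}+O\Big(j^{3/2}\log(j+1)+\sum_{i\le j}\log w_i\Big)+\Xi .
$$

The converse uses random targets, drawn independently of the key. Attach to each context $x$ an independent random distribution $Q_x$ with mean $p(\cdot\mid x)$. In Setting I, draw $Q_x$ from $\nu^*$. In Setting II, let $Q_x$ be the point mass at a token drawn from $p(\cdot\mid x)$.

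An *epoch* is specified by $\rho,\gamma\in(0,1)$, a clock level $u_0\ge0$, and widths $w_1,\dots,w_N$. Draw independent Bernoulli$(\rho)$ bits $\omega_1,\dots,\omega_N$ and set

$$
u_k=u_{k-1}+\frac{w_k}\gamma,\qquad T_k=\min\{t:B_t\ge u_k\},\qquad d_k=D_{T_0}+\sum_{i\le k}\omega_iw_i .
$$

For $T_{k-1}<t\le T_k$, the next-token law is $Q_{X_{<t}}$ if $D_{t-1}<d_k$, and we call the step *active*. Otherwise it is $p(\cdot\mid X_{<t})$, which leaves $D$ unchanged. A random target consists of disjoint epochs with independent bits, and follows $p$ elsewhere. This recursion defines a language model, which lies in $\mathcal M(\mathcal Q)$ in Setting I.

**Proposition A.2** (Adversary)**.** *Let $r\ge0$ be continuous, let $\varepsilon>0$, and suppose $r+4\varepsilon$ is not $h(\rho)$-feasible. Suppose also that*

$$
(1/\gamma-1)(\max r+2\varepsilon)\le\varepsilon/2. \tag{4}
$$

*There is $c_0>0$ such that, for all large $U$, there are widths $w_k=\Theta(\sqrt U)$ with $s_k:=(u_k-u_0)/U\le1$ and the following property. For every $u_0$, every random target containing this epoch, and every valid watermark,*

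$$
\mathbb P\big(R_{T_k}\le\sqrt U\,r(s_k)\text{ for }k=1,\dots,N\big)\le e^{-c_0\sqrt U}.
$$

*In Setting II, $d_k\le D_{T_k}\le d_k+b$ always holds.*

**Proof of Theorem 4.1.** Let $w$ satisfy (2). Take $w_j=\lceil\sqrt T\,w(t_{j-1}/T)\rceil$ while $t_{j-1}<T$, and $w_j=1$ afterwards. We have $\phi_j\le\kappa n_j$, and $n_j/T\to0$ uniformly over the relevant stages. With $s=t_{j-1}/T$, a Riemann sum gives

$$
w_j+\sum_{i\le j}\frac{\phi_i}{w_i}\le\sqrt T\Big(w(s)+\kappa\int_0^s\frac{du}{w(u)}+o(1)\Big)\le\sqrt T\big(r(s)+o(1)\big)
$$

uniformly in $j$. Proposition A.1 and the uniform continuity of $r$ prove achievability.

For the converse, rescaling $w$ shows that $r$ is $\kappa$-feasible if and only if $r/\sqrt C$ is $(\log2)$-feasible. Choose $\varepsilon'>0$ such that $r/\sqrt C+5\varepsilon'$ is not $(\log2)$-feasible. Apply Proposition A.2 to $r/\sqrt C+\varepsilon'$, with $\rho=1/2$, $u_0=0$ and $U=CT$. Then $T_k=\lceil s_kT\rceil\le T$. For large $T$, the event in the theorem implies the event in the proposition. Some realization of the random target does at least as well as the average. ∎

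**Proof of Theorem 4.2(a).** Apply Theorem 4.1 to constant curves, using Lemma C.3(i). In the lower bound, (1) controls the negative part of $\max_tR_t$. ∎

**Proof of Theorems 4.2(b) and 4.3(a).** Let $\Psi_j=\phi_1+\dots+\phi_j$ and $w_j=\lfloor\sqrt{2\Psi_j}\rfloor+1=O(j^2)$. Then $\phi_i/w_i\le\sqrt{2\Psi_i}-\sqrt{2\Psi_{i-1}}$, so

$$
w_j+\sum_{i\le j}\frac{\phi_i}{w_i}\le\sqrt{8\Psi_j}+1 .
$$

For $t$ in stage $j$, Lemma C.2 and (3) give

$$
\Psi_j\le\Phi(B_{t_j}-G_{t_j},G_{t_j})\le\Phi(B_t-G_t,G_t)+O\big(j^3\log(j+1)\big).
$$

Since $j\le t^{1/4}+1$, Proposition A.1 yields

$$
R_t\le\sqrt{8\,\Phi(B_t-G_t,G_t)}+O\big(t^{3/8}\log(t+1)\big)+\Xi .
$$

The value of $\Phi$ here is at most $\kappa t$ in Setting I, and at most $\Phi(S_t,D_t^*)$ in Setting II.

For the bound in expectation, $\mathbb Ee^{D_u-D_t}\le1$ for all $u\le t$. Hence

$$
\mathbb Ee^{D^*_t-D_t}\le t+1, \tag{5}
$$

and $\mathbb ED_t^*\le\mathrm{KL}_t+\log(t+1)$. Apply Jensen's inequality to the concave function $\sqrt\Phi$, followed by Lemma C.2. ∎

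**Proof of Theorems 4.2(c) and 4.3(b).** Let $h_0=\log2$ in Setting I and $h_0=h(\rho_0)$ in Setting II. Fix $0<c_1<\sqrt{8h_0}$. Choose $c_2>c_1$ and $h_1<h_0$ with $c_2^2<8h_1$.

By Lemma C.3(ii), there is $a>0$ such that $c_2\sqrt{a+s}$ is not $h_1$-feasible. Put $r(s)=c_1\sqrt{a+s}$ and $4\varepsilon=(c_2-c_1)\sqrt a$. Then $r+4\varepsilon$ is not $h(\rho)$-feasible whenever $h(\rho)\ge h_1$. Take $\rho=1/2$ in Setting I and $\rho=\rho_0/\gamma$ in Setting II. Choose $\gamma$ so close to $1$ that (4) holds, $\rho<1$ and $h(\rho)\ge h_1$.

Starting from a large clock level, place epochs back to back. An epoch starting at level $u_0$ uses $U=u_0/a$, so that $\sqrt U\,r(s_k)=c_1\sqrt{u_k}$. The starting levels increase by at least $1$, so the bounds of Proposition A.2 are summable. By the Borel–Cantelli lemma and $B_{T_k}\le u_k+b$,

$$
\limsup_tR_t/\sqrt{B_t}\ge c_1\quad\text{almost surely}.
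$$

By Fubini's theorem this holds for almost every fixed target, which proves Theorem 4.2(c).

In Setting II, number the blocks of all epochs consecutively. Since $w_i=O(\sqrt{u_i})$ and $u_i-u_{i-1}=w_i/\gamma$, we have $\sum_iw_i^2/u_i^2<\infty$. Kolmogorov's strong law gives $\sum_{i\le k}\omega_iw_i=(\gamma\rho+o(1))u_k$. The value $D_{T_k}$ differs from this sum by at most $b$ per epoch, which is $o(u_k)$ in total.

Here $D$ is nondecreasing, so $D^*=D$ and $D_t/A_t\to\gamma\rho=\rho_0$. Therefore $\Phi(S_t,D_t^*)/B_t\to h_0$. Taking $c_1\ge c\sqrt{8h_0}$ and applying Fubini's theorem again proves Theorem 4.3(b). ∎

### A.1 Supporting lemmas

The first lemma turns any briefly described lower bound on the surprisal path into evidence. A *forecast* is a real function on nonempty texts of length at most $n$.

**Lemma A.3** (From forecasts to evidence)**.** *Let $\pi$ be a probability distribution with full support on a countable family of forecasts $(f_m)$, and let $\epsilon\in(0,1)$. There are a key $\zeta$ and a detector $M$ such that $M$ is a nonnegative martingale starting at $1$ along every fixed text, and the following holds.*

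*Let $q$ be any law on $\mathcal V^n$. Suppose each $y$ in its support is assigned an index $m(y)$ with $f_{m(y)}(y_{1:i})\le-\log q(y_{1:i})$ for all $i$. Then one can generate $Y\sim q$ from $\zeta$ so that, with probability at least $1-\epsilon$,*

$$
\log M(Y_{1:i})\ge f_{m(Y)}(Y_{1:i})-\log\frac1{\pi(m(Y))}-\log\frac n{\epsilon^2}\qquad\text{for }i=1,\dots,n .
$$

*If the zero forecast has weight $1/2$, then $M\ge1/2$ always.*

*Proof.* **Detector.** Let $\lambda=\log(n/\epsilon^2)$. Put $F_m(y_{1:i})=\max_{l\le i}(f_m(y_{1:l})-\lambda)_+$, with $F_m(\emptyset)=0$. The key consists of independent standard exponential variables $\zeta(m,x)$, one for each index $m$ and each nonempty text $x$ of length at most $n$. Define

$$
\Lambda_m(y_{1:i})=e^{F_m(y_{1:i})}\prod_{l\le i}\mathbf 1\big\{\zeta(m,y_{1:l})\ge F_m(y_{1:l})-F_m(y_{1:l-1})\big\},\qquad M=\sum_m\pi(m)\Lambda_m .
$$

Along a fixed text, each token multiplies $\Lambda_m$ by a fresh factor of mean $1$. So $M$ is a martingale. The zero forecast has $\Lambda_m\equiv1$.

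**Second moment.** Let $Z(\zeta)=\sum_yq(y)\Lambda_{m(y)}(y)$, which has mean $1$. Suppose the longest common prefix of $y$ and $y'$ has length $k$. Then $\mathbb E[\Lambda_{m(y)}(y)\Lambda_{m(y')}(y')]$ equals $\exp F_{m(y)}(y_{1:k})$ if $m(y)=m(y')$, and equals $1$ otherwise. In both cases it is at most $\exp F_{m(y)}(y_{1:k})$. Telescoping this bound and summing over $y'$ gives

$$
\mathrm{Var}\,Z\le\sum_yq(y)\sum_{i=1}^nq(y_{1:i})\Big(e^{F_{m(y)}(y_{1:i})}-e^{F_{m(y)}(y_{1:i-1})}\Big).
$$

If $F_{m(y)}$ increases at step $i$, its new value is at most $-\log q(y_{1:i})-\lambda$. Each inner term is therefore at most $e^{-\lambda}$, and $\mathrm{Var}\,Z\le\epsilon^2$.

**Generator.** Let $\mu$ be the law of the key. When $Z(\zeta)>0$, let $P_\zeta(y)=q(y)\Lambda_{m(y)}(y)/Z(\zeta)$. Using private randomness, draw $\zeta'$ from $Z\,d\mu$ and then $Y'\sim P_{\zeta'}$. Since each $\Lambda_m(y)$ has mean $1$, we have $Y'\sim q$.

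With probability $\min\{1,Z(\zeta)/Z(\zeta')\}$, *accept* and output a fresh $Y\sim P_\zeta$. Otherwise output $Y=Y'$.

On acceptance, $(\zeta,\zeta')$ has density $\min\{Z(\zeta),Z(\zeta')\}$ with respect to $\mu\otimes\mu$. This is symmetric, so $\mathbb P(Y=y,\text{accept})=\mathbb P(Y'=y,\text{accept})$. Hence $Y\sim q$ exactly. The acceptance probability is

$$
1-\tfrac12\,\mathbb E_{\mu\otimes\mu}|Z(\zeta)-Z(\zeta')|\ge1-\epsilon .
$$

On acceptance $\Lambda_{m(Y)}(Y)>0$. Thus $M(Y_{1:i})\ge\pi(m(Y))\exp F_{m(Y)}(Y_{1:i})$ for every $i$. ∎

This proves the remark about a known stopping rule. Take $n=T$ and $\epsilon=1/T$. Use the uniform prior on forecasts that equal a nonnegative integer $z\le T\log|\mathcal V|+\log T$ at one position and $0$ elsewhere. Assign $z=\lfloor S_\tau\rfloor$ at position $\tau$, or $z=0$ if this is out of range. The latter has probability at most $1/T$.

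For $w>0$ and $\xi\in\{0,1\}^N$, let $g_{w,\xi}$ be the continuous function that vanishes at $0$, has slope $\xi_l$ on $((l-1)w,lw)$, and is constant after $Nw$. Let $|\xi|$ be the number of ones in $\xi$.

**Lemma A.4** (Zigzag approximation)**.** *Let $d$ be nondecreasing and $1$-Lipschitz on $[0,U]$, with $d(0)=0$. Let $N=\lceil U/w\rceil$. Some $\xi\in\{0,1\}^N$ satisfies $d\le g_{w,\xi}\le d+w$ on $[0,U]$, and*

$$
|\xi|\le d(U)/w+1,\qquad N-|\xi|\le(U-d(U))/w+1 .
$$

*Proof.* Extend $d$ by a constant. Put $k_l=\lceil d(lw)/w\rceil$ and $\xi_l=k_l-k_{l-1}\in\{0,1\}$. The difference $g_{w,\xi}-d$ lies in $[0,w)$ at multiples of $w$ and is monotone between them. The counts follow from $|\xi|=\lceil d(U)/w\rceil$. ∎

**Proof of Proposition A.1.** In stage $j$ we apply Lemma A.3 to the conditional law of the stage given the earlier text, with $n=n_j$, $\epsilon=(j+1)^{-10}$ and an independent key. Let $E_t$ be the product of the completed stage martingales and the current one. This watermark is distortion-free and anytime-valid. It remains to choose the forecasts.

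*Regular stages.* Let $\Gamma_j=26j^{3/2}\log(j+1)$. Call stage $j$ *regular* if $|D_i'-G_i'|\le\Gamma_j$ for all $i\le n$. We claim that this fails with probability $O(j^{-10})$. In Setting II, the claim follows from $G\ge D$, (5) and a union bound.

In Setting I, $D-G$ is a martingale in the filtration of the text. Each increment $\Delta$ of $D$ satisfies $\Delta\le b$ and $\mathbb E[e^{-\Delta}\mid\text{past}]\le1$. So each increment $\chi$ of $D-G$ has $\mathbb E[e^{|\chi|}\mid\text{past}]=O(1)$. For $|\theta|\le1$ we have $e^{\theta\chi}\le1+\theta\chi+\theta^2e^{|\chi|}$, and therefore $\mathbb E\exp(\pm(D_i'-G_i')/\sqrt n)=O(1)$. Since $\Gamma_j/\sqrt n\ge13\log(j+1)$, Markov's inequality and a union bound prove the claim.

*Forecasts.* Give the zero forecast weight $1/2$. The other indices are $m=(w,N,\xi,z)$, with integers $w,N\ge1$ and $z\ge0$, and with $\xi\in\{0,1\}^N$. Set

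$$
\frac1{\pi(m)}=2\,w(w+1)\,N(N+1)^2\binom N{|\xi|}(z+1)(z+2),
$$

$$
f_m(y_{1:i})=A_i'-g_{w,\xi}(B_i')-\Gamma_j\quad(i<n),\qquad f_m(y_{1:n})=z .
$$

The weights sum to $1$, and the forecasts do not involve $q$.

*Assignment.* To an irregular stage text, assign the zero forecast. For a regular one, interpolate linearly to obtain $d$ with $d(B_i')=G_i'$. By (3), Lemma A.4 applies with $w=w_j$ and supplies $N$ and $\xi$. Take $z=\lfloor S_n'\rfloor$. Since $S'=A'-D'$,

$$
S_i'-w_j-2\Gamma_j\le f_m(y_{1:i})\le S_i'\quad(i<n),\qquad S_n'-1\le f_m(y_{1:n})\le S_n' .
$$

Also $N\le bn+1$ and $z\le bn+\Gamma_j$. By Lemmas A.4 and C.2,

$$
\log\frac1{\pi(m)}\le\frac{\phi_j}{w_j}+O\big(\log((j+1)w_j)\big).
$$

*Summation.* Call a stage *good* if it is regular and the conclusion of Lemma A.3 holds. A completed good stage adds at most $\phi_j/w_j+O(\log((j+1)w_j))$ to the regret. A good stage in progress adds at most $w_j+2\Gamma_j$ more than this. Any other stage adds at most $S_n'+\log2$, because $M\ge1/2$.

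Let $\Xi$ be the sum of $S_n'+\log2$ over the stages that are not good. The surprisal of one token exceeds $x$ with conditional probability at most $|\mathcal V|e^{-x}$, so $\|S_n'\|_2=O(j^3)$. By Cauchy–Schwarz, $\mathbb E\,\Xi\le\sum_jO(j^3\cdot j^{-5})=O(1)$. ∎

**Proof of Proposition A.2.** Write $h=h(\rho)$ and $r_k=\sqrt U\,r(s_k)$.

*Step 1: the widths.* Starting from $s_0=0$, define recursively

$$
w_k=r_{k-1}+3\varepsilon\sqrt U-(k-1)h,\qquad s_k=s_{k-1}+\frac{w_k}{\gamma U}. \tag{6}
$$

Stop at the first $N\ge1$ for which $s_N>1$ or $Nh\ge r_N+2\varepsilon\sqrt U$. For $k\le N$ we have $(k-1)h<r_{k-1}+2\varepsilon\sqrt U$. Hence $\varepsilon\sqrt U<w_k=O(\sqrt U)$, $N=O(\sqrt U)$ and $s_k-s_{k-1}=O(U^{-1/2})$.

Suppose $s_N>1$. Let $w(s)=w_k/\sqrt U$ on $[s_{k-1},s_k)$. For $s\le1$ in this interval, (4) gives

$$
w(s)+h\int_0^s\frac{du}{w(u)}\le\frac{w_k+kh/\gamma}{\sqrt U}\le r(s_{k-1})+3\varepsilon+\frac\varepsilon2+\frac h{\gamma\sqrt U}.
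$$

For large $U$ this is at most $r(s)+4\varepsilon$, contradicting infeasibility. Therefore

$$
s_N\le1\qquad\text{and}\qquad Nh\ge r_N+2\varepsilon\sqrt U. \tag{7}
$$

*Step 2: a typical event.* Let $P_\rho$ denote the probability mass function of a Bernoulli$(\rho)$ string. Let $\mathcal T$ be the event that, for all $0\le k\le N$,

$$
d_k\le D_{T_k}\le d_k+b\qquad\text{and}\qquad P_\rho(\omega_{1:k})\le e^{-kh+\varepsilon\sqrt U}.
$$

The bound $D_{T_k}\le d_k+b$ always holds, because an active step starts below $d_k$ and rises by at most $b$.

If $D_{T_k}\ge d_k$ first fails in block $k$, then the whole block is active and $D$ gains less than $w_k$ in it. In Setting II this is impossible for large $U$, since the gain is at least $w_k/\gamma-b$. In Setting I, the block has $w_k/(\gamma C)+O(1)$ tokens, and active increments are bounded with conditional mean $C$. The Azuma–Hoeffding inequality bounds the probability by $e^{-\Omega(\sqrt U)}$.

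Hoeffding's inequality gives the same bound for failure of the condition on $P_\rho$. Thus $\mathbb P(\mathcal T^c)\le e^{-\Omega(\sqrt U)}$.

*Step 3: correct guesses cost evidence.* Condition on all the bits, on $X_{<t}$, and on the $Q_x$ at proper prefixes $x$ of $X_{<t}$. These determine whether step $t$ is active, while $Q_{X_{<t}}$ is still fresh. So $X_t$ has conditional law $p(\cdot\mid X_{<t})$ in either case. It follows that the bits of this epoch are independent of $(X,D_{T_0})$.

Define guesses recursively by

$$
\hat\omega_k=\mathbf 1\Big\{A_{T_k}-\log E_{T_k}>D_{T_0}+\sum_{i<k}\hat\omega_iw_i+b+r_k\Big\}.
$$

The string $\hat\omega_{1:k}$ is a function of $(X_{1:T_k},K,D_{T_0})$. Under the decoupled law of Lemma C.1, this triple is independent of $\omega$.

Fix $l\le k$. Apply Lemma C.1 with $Y=X_{1:T_k}$, and with $\varphi$ the indicator that $\hat\omega_{1:l}=\omega_{1:l}$ and $P_\rho(\omega_{1:l})\le e^{-lh+\varepsilon\sqrt U}$. For every real $x$, we obtain

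$$
\mathbb P\big(\mathcal T,\ R_{T_k}\le x,\ \hat\omega_{1:l}=\omega_{1:l}\big)\le\exp\big(x-lh+\varepsilon\sqrt U\big). \tag{8}
$$

*Step 4: small regret forces correct guesses.* Work on the event that $\mathcal T$ holds and $R_{T_k}\le r_k$ for all $k$. Note that $A_t-\log E_t=D_t+R_t$.

Suppose the first wrong guess is the $k$-th. If $\omega_k=0$, then $D_{T_k}+R_{T_k}\le d_{k-1}+b+r_k$, and the guess would be right. So $\omega_k=1$ and $\hat\omega_k=0$. As $D_{T_k}\ge d_{k-1}+w_k$, this forces $R_{T_k}\le r_k+b-w_k$. By (8) with $l=k-1$, and by (6), this case has probability at most

$$
\exp\big(r_k-r_{k-1}+b-2\varepsilon\sqrt U\big)\le e^{-\varepsilon\sqrt U}
$$

for large $U$, using the uniform continuity of $r$.

The remaining case is that all $N$ guesses are right. By (8) with $k=l=N$, and by (7), it also has probability at most $e^{-\varepsilon\sqrt U}$. The total is at most $\mathbb P(\mathcal T^c)+(N+1)e^{-\varepsilon\sqrt U}$. ∎

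## B Proof of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Theorem 4.2(b) and Lemma B.1 give, in each regime, an anytime-valid watermark with

$$
R_t\le c\,t^\beta+\Xi\qquad\text{for all }t. \tag{9}
$$

Together with Lemma B.3, this proves (a).

For (b), let $\underline H>0$ be $\min_{\mathcal Q}H(Q)$ in the first regime and $\mathbb EH(Q_1)$ in the second. Use the filtration generated by the text and the past next-token laws, without the key. The increments of $S$ are nonnegative, with conditional mean at least $\underline H$ and bounded conditional second moment. Hence

$$
\exp\big(-\eta(S_t-\underline H\,t/2)\big)\ \text{ is a supermartingale for some }\eta>0. \tag{10}
$$

*Upper bound.* For a finite stopping time $\tau$ of this filtration, let

$$
\Upsilon_\tau=\sup_{m\ge0}\big(\underline H\,m/2-(S_{\tau+m}-S_\tau)\big).
$$

Ville's inequality and (10) give $\mathbb E\Upsilon_\tau\le1/\eta$. Write $\ell=\log(1/\alpha)$ and $\tau^*=\tau_\alpha^*$. Using $\Upsilon_0$ shows that $\mathbb E\tau^*=O(1+\ell)$. If $\tau_\alpha>\tau^*+m$, then (9) gives

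$$
\ell>\log E_{\tau^*+m}\ge\ell+\underline H\,m/2-\Upsilon_{\tau^*}-c(\tau^*+m)^\beta-\Xi .
$$

So $m=O(1+\Upsilon_{\tau^*}+\Xi+(\tau^*)^\beta)$. By Jensen's inequality, $\mathbb E(\tau_\alpha-\tau^*)_+=O((1+\ell)^\beta)$.

*Lower bound.* Take any anytime-valid watermark and put $W_t=\min\{L,\max_{u\le t}\log E_u\}$. Under the null, Ville's inequality gives $\mathbb Ee^{W_t}\le1+L$. So $e^{W_t}/(1+L)$ is a valid detector, with regret $\bar R_t=S_t-W_t+\log(1+L)$. Counting the times spent below each level gives

$$
\int_0^L\big(\tau_{e^{-\ell}}-\tau^*_{e^{-\ell}}\big)\,d\ell=\sum_{t\ge0}\big(\min\{S_t,L\}-W_t\big). \tag{11}
$$

Use the random target of Lemma B.3 with $T=\lfloor L/\log|\mathcal V|\rfloor$. We bound the means of the summands in three ranges.

- For $t\le T$, we have $\mathbb E(S_t-L)_+\le\mathbb Ee^{(S_t-L)/2}\le|\mathcal V|^{t/2}e^{-L/2}\le1$. So the mean is at least $\mathbb E\bar R_t-\log(1+L)-1$.
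- For $T<t\le2L/\underline H$, the summand is at least $-(\bar R_t)_--\log(1+L)$. By (1), its mean is at least $-1-\log(1+L)$.
- For $t>2L/\underline H$, the summand is at least $-(L-S_t)_+$. By (10), its mean is at least $-\eta^{-1}e^{\eta(L-\underline Ht/2)}$.

By Lemma B.3, the mean of (11) is at least $\Omega(L^{1+\beta})-O(L\log L)$. Hence some level $\ell\le L$ has expected delay $\Omega(L^\beta)$. In the first regime, this holds for some fixed realization of the target. ∎

**Proof of Theorem 4.5.** Use the periodic random target from the proof of Lemma B.3. Its periods are independent $w$-testable windows with $w=Cm/4$.

For a product target, Lemma C.1 applies to a single window, so (1) holds for the regret of that window. Thus $\log E_{2m(k-1),2m}$ estimates the surprisal of the $k$-th period with mean absolute error at most $\mathrm{reg}(2m)+2$. Under the hypothesis, this is at most $w/20$ for large $m$. Lemma B.2, applied to $E_{0,2mN}$, gives $\mathrm{reg}(2mN)\ge N/6$.

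If $\mathrm{reg}(m)/m\to0$, the hypothesis holds for some $m$, and the conclusion is a contradiction. ∎

### B.1 Useful results

**Lemma B.1.** *In the i.i.d. model, some anytime-valid watermark has $R_t\le O(t^{1/3})+\Xi$ for all $t$, with $\mathbb E\,\Xi<\infty$.*

*Proof.* We repeat the proof of Proposition A.1 with different forecasts. In stage $j$, let $n=n_j$, $w=\lceil j^{4/3}\rceil$, $\bar H=\mathbb EH(Q_1)$ and $V_i=S_i'-\bar Hi$. The process $V$ is a centered random walk whose steps have exponential tails.

Halve $[0,n]$ repeatedly at integer points, down to unit intervals. Call an interval *wide* if $V$ oscillates by more than $w$ on it. At depth $e$ there are at most $2^e$ intervals, each of length at most $2n/2^e$. By Doob's $L^4$ inequality, the number of wide intervals at that depth has mean

$$
\mu_e\le\min\big\{2^e,\ O(n^22^{-e}w^{-4})\big\}.
$$

Hence $\sum_e\mu_e=O(1+n/w^2)=O(j^{1/3})$.

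Intervals at one depth are wide independently. By a Chernoff bound, their number exceeds $2\mu_e+11\log(j+1)$ with probability at most $(j+1)^{-11}$. There are $O(\log(j+1))$ depths. So with probability $1-O(j^{-10})$, there are $O(j^{1/3})$ wide intervals and none has unit length. Call the stage regular in this case.

In a regular stage, split only the wide intervals. This gives a partition into $O(j^{1/3})$ cells. On a cell $(l,l']$, use the forecast

$$
f_i=\frac{\lfloor n\bar H\rfloor}n\,i+w\big(\lfloor V_l/w\rfloor-1\big),
$$

except that $f_n=\lfloor S_n'\rfloor$. Then $S_i'-3w-1\le f_i\le S_i'$.

The levels $\lfloor V_l/w\rfloor$ start at $0$ and change by at most $1$ between adjacent cells. The splitting tree and the levels therefore have a prefix code of $O(1)$ bits per cell. The integers $\lfloor n\bar H\rfloor$ and $f_n$ take $O(\log(j+1))$ more bits. This code gives a prior with $\log(1/\pi)=O(j^{1/3})$, and we again reserve weight $1/2$ for the zero forecast.

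Summing over stages as before gives $R_t\le3w+O(\sum_{i\le j}i^{1/3})+\Xi=O(j^{4/3})+\Xi$. ∎

Consider a window of consecutive tokens carrying a random product distribution. Call it *$w$-testable* if there is a function $\psi$ of its text such that $Z=(\text{surprisal of the window})-\psi$ and $\omega=\mathbf 1\{Z>0\}$ satisfy

$$
\mathbb P(|Z|\le w)\le\tfrac1{20},\qquad H(\omega\mid\text{text of the window})\ge\tfrac12 .
$$

**Lemma B.2.** *Suppose the first $t$ tokens consist of an initial segment followed by $N$ windows that are $w$-testable, and that these pieces carry independent random product distributions. Suppose functions $\hat S_k$ of $(X_{1:t},K)$ estimate the window surprisals with mean absolute error at most $w/20$, on average over $k$. Then every valid detector has $\mathbb ER_t\ge N/6$.*

*Proof.* Write $Y=X_{1:t}$ and $\omega=(\omega_1,\dots,\omega_N)$. By Markov's inequality, the guesses $\mathbf 1\{\hat S_k>\psi_k\}$ have average error probability at most $1/10$. Fano's inequality and concavity give $H(\omega\mid Y,K)\le Nh(1/10)\le N/3$. Independence of the pieces gives $H(\omega\mid Y)\ge N/2$.

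Apply Lemma C.1 with $\varphi=\mathbb P(\omega\mid Y,K)/\mathbb P(\omega\mid Y)$. Under the decoupled law, $\omega$ has conditional law $\mathbb P(\cdot\mid Y)$ given $(Y,K)$. Hence $\mathbb E[e^{-R_t}\varphi]\le1$. By Jensen's inequality,

$$
\mathbb ER_t\ge\mathbb E\log\varphi=H(\omega\mid Y)-H(\omega\mid Y,K)\ge N/6 .\qquad∎
$$

**Lemma B.3.** *For all large $T$, there is a random target in $\mathcal M(\mathcal Q)$ under which every valid watermark has $\sum_{t=0}^T\mathbb ER_t=\Omega(T^{3/2})$. In the i.i.d. model, this sum is $\Omega(T^{4/3})$.*

*Proof.* In each regime we choose $m$, a period $P$ and a scale $w$. For every offset $0\le a<m$, the windows between consecutive times $u_k=kP+a$ will be independent and $w$-testable.

*Worst case.* Let $m=\lfloor\sqrt T\rfloor$ and $P=2m$. In each period, the first $m$ tokens follow $p^*$. An independent fair coin decides whether the last $m$ tokens follow $p^*$ too, or follow independent draws from $\nu^*$.

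Each window contains exactly one such second half. Let $\psi$ be the anchor surprisal of the window minus $Cm/2$. Then $Z=Cm/2$ in the first case, and $Z=-Cm/2+O_{\mathbb P}(\sqrt m)$ in the second. The coin is independent of the text, so the conditional entropy of $\omega$ tends to $\log2$. For large $m$, the windows are $w$-testable with $w=Cm/4$.

*I.i.d. model.* Let $m=P=\lfloor T^{2/3}\rfloor$. Let $\psi$ be the conditional mean of the window surprisal given the text. Given the text, $Z$ is a sum of $m$ independent centered terms with bounded third absolute moments and total variance $m\sigma^2(1+o_{\mathbb P}(1))$.

By the Berry–Esseen theorem, $\mathbb P(Z>0\mid\text{text})\to1/2$ in probability, and $\mathbb P(|Z|\le\sigma\sqrt m/20)$ has a limit below $0.04$. For large $m$, the windows are $w$-testable with $w=\sigma\sqrt m/20$.

*Conclusion.* Let $N=\lfloor T/P\rfloor-1$. In both regimes, $w$ and $N$ have order $T^\beta$. Fix an offset and write $\sum_{k=0}^N\mathbb ER_{u_k}=Nx$, which we may assume finite. All terms are nonnegative by (1), so some integer $M\in[N/2,N]$ has $\mathbb ER_{u_M}\le2x$.

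Use the estimates $\hat S_k=\log E_{u_k}-\log E_{u_{k-1}}$. By (1), $\mathbb E|R_t|\le\mathbb ER_t+2$. So their mean absolute error, averaged over $k\le M$, is at most $4x+4$. Either $4x+4>w/20$, or Lemma B.2 gives $2x\ge M/6$. In both cases $x=\Omega(T^\beta)$.

Different offsets use disjoint times. Summing over the $m$ offsets gives $\Omega(mNT^\beta)=\Omega(T^{1+\beta})$. ∎

## C Useful Claims

**Lemma C.1** (Decoupling)**.** *Let $\theta$ be independent of $K$, and let $X$ be generated for the target $q_\theta$. Let $Y$ be a function of $X$ with finitely many values, and let $q_\theta(y)$ be the probability of $Y=y$ under $q_\theta$. Suppose $F(y,K)\ge0$ has mean at most $1$ for each fixed $y$. Put $R=-\log q_\theta(Y)-\log F(Y,K)$.*

*Let $\tilde{\mathbb E}$ refer to the decoupled law, under which $(\theta,X)$ keeps its distribution and $K\sim\mu$ is independent of it. For every $\varphi\ge0$,*

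$$
\mathbb E\big[e^{-R}\varphi(\theta,Y,K)\big]\le\tilde{\mathbb E}\big[F(Y,K)\,\varphi(\theta,Y,K)\big],\qquad\text{and}\qquad\tilde{\mathbb E}F(Y,K)\le1 .
$$

*Proof.* The left side equals $\mathbb E\sum_y\mathbb P(Y=y\mid\theta,K)\,q_\theta(y)F(y,K)\varphi(\theta,y,K)$. Bound the conditional probability by $1$. The second claim follows by conditioning on $Y$. ∎

**Lemma C.2** (Properties of $\Phi$)**.** *The function $\Phi$ is symmetric, concave, homogeneous of degree one, superadditive, and nondecreasing in each argument. Moreover $\Phi(s,d)\le(s+d)\log2$ and $\log\binom Nk\le\Phi(N-k,k)$. For $a>0$,*

$$
\Phi(s,d+a)-\Phi(s,d)\le\Phi(s,a)\le a+a\log(1+s/a).
$$

*Proof.* As the perspective of $h$, the function is concave and homogeneous, and therefore superadditive. Monotonicity follows from $\Phi\ge0$. Symmetry and the next two bounds are standard properties of $h$. The display follows from concavity, $\Phi(s,0)=0$, and $\Phi(s,a)=s\log(1+a/s)+a\log(1+s/a)$. ∎

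**Lemma C.3** (Two curves)**.** *Let $c,\kappa>0$.*

*(i) The constant $c$ is $\kappa$-feasible if $c^2>2\kappa$, and is not if $c^2<2\kappa$.*

*(ii) If $c^2<8\kappa$, then $c\sqrt{a+s}$ is not $\kappa$-feasible for all sufficiently small $a>0$.*

*Proof.* Suppose $w$ satisfies (2), and put $\ell(s)=\kappa\int_0^sdu/w(u)$. Then $0\le\ell<r$, and $(r-\ell)\ell'\ge\kappa$ except at finitely many points.

(i) For $r\equiv c$, integration gives $\kappa\le c\,\ell(1)-\ell(1)^2/2\le c^2/2$.

Conversely, divide $[0,1]$ into $M$ equal cells and put $x_i=\sqrt{2\kappa(1-i/M)}$. Let $w=x_{i-1}$ on the $i$-th cell. Since $\kappa/(Mx_{i-1})\le x_{i-1}-x_i$, the left side of (2) on that cell is at most

$$
x_{i-1}+x_0-x_i\le\sqrt{2\kappa}+\sqrt{2\kappa/M}.
$$

This is at most $c$ for large $M$ if $c^2>2\kappa$.

(ii) Put $y=\ell/\sqrt{a+s}\in[0,c)$. Then

$$
(a+s)\,y'\ge\frac\kappa{c-y}-\frac y2=\frac{2\kappa-y(c-y)}{2(c-y)}\ge\frac{8\kappa-c^2}{8c}>0 .
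$$

Integrating gives $c>y(1)\ge\frac{8\kappa-c^2}{8c}\log(1+1/a)$, which fails for small $a$. ∎
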